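# Minimax drift estimation for stochastic processes with small, approximately Lévy noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stochastic differential equation with a smooth parametric drift and small noise $\epsilon Q^\epsilon$. The process $Q^\epsilon$ is only known to be adapted and to stay within uniform distance $\eta$ of a Lévy process of infinite activity without Gaussian part. Under a monotonicity condition on the small jumps, we show that no estimator has worst-case error of smaller order than $\epsilon\rho(\eta)$, even from continuous observation. The function $\rho$ is explicit: its order is $\eta^{(2-\alpha)/(2+\alpha)}$ for scalar $\alpha$-stable noise and $\eta\log(1/\eta)/\log\log(1/\eta)$ for variance gamma noise. If the parameter is regularly identifiable, the sampling is dense enough, and $\eta$ and the Lévy law are known, an estimator with shrinking thresholds attains this order. For stable-like noise satisfying the same condition, no estimator has, at this rate, a limit law that is free of the perturbation.

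## 1 Introduction

On a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, consider the $\mathbb R^d$-valued process
$$X_t=x+\int_0^t b(X_s,\theta_0)\,ds+\epsilon Q^\epsilon_t,\qquad t\in[0,1].\tag{1.1}$$
The unknown $\theta_0$ lies in the closure $\Theta$ of a bounded, open, convex set $\Theta_0\subset\mathbb R^p$. We wish to estimate it from $(X_{k/n})_{k=0}^n$ as $\epsilon\to0$ and $n\to\infty$.

For a Lévy noise $Q^\epsilon\equiv Q$, Long, Shimizu and Sun [11] showed that the least squares estimator has error of order $\epsilon$; see Kobayashi and Shimizu [8] for higher-order schemes. Shimizu [13] added a filter that discards large increments, following Shimizu and Yoshida [14]. A distinctive feature of his model is that the noise is specified only approximately: $Q^\epsilon$ converges uniformly to a semimartingale $Q$. He states a limit theorem at rate $\epsilon$ whose limit depends on the noise through $Q$ alone. In his Section 4, for exact Lévy noise with observed jumps, he argues that filtering can give a faster rate and a normal limit.

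Faster rates are known when the noise is specified exactly. For a stable process the optimal error for the drift has order $n^{1/2-1/\alpha}$; see Aït-Sahalia and Jacod [1] and Brouste and Masuda [3]. Kulyk and Masuda [9] attain this order for nonlinear equations, allowing a less active nuisance part in the Lévy measure. These errors vanish as $n\to\infty$.

Our aim is to find how far the rate $\epsilon$ can be improved when, as in [13], one knows only that
$$\sup_{t\le1}|Q^\epsilon_t-Q_t|\le\eta,\qquad \eta=\eta(\epsilon)\to0 .\tag{1.2}$$
We take $Q$ to be a Lévy process without Gaussian part and with infinite Lévy measure $\nu$, and $Q^\epsilon$ to be adapted. Let
$$h(a)=\int\Big(1\wedge\frac{|z|^2}{a^2}\Big)\nu(dz)$$
be Pruitt's function [12] without its drift term. Define $m=m(\eta)>1$ and $\rho=\rho(\eta)$ by
$$m\int_\eta^{\eta\sqrt m}\frac{da}{a\,h(a)}=1,\qquad \rho=\eta m.\tag{1.3}$$
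The left side of the equation increases continuously from $0$ to $\infty$, so $m$ is unique. We always have $\eta\ll\rho\ll1$.

We prove that $\epsilon\rho$ is a minimax lower bound if the small jumps satisfy the monotonicity condition U below. We also attain $\epsilon\rho$, without U, under the usual identifiability conditions and dense sampling, when $\eta$ and the law of $Q$ are known.

For stable noise the rate has a simple explanation. Filtering at level $a$ leaves a random error $a^{1-\alpha/2}$. Each of the roughly $a^{-\alpha}$ removed jumps can conceal a displacement $\eta$, which gives a bias $\eta a^{-\alpha}$. The two are equal at $\eta^{(2-\alpha)/(2+\alpha)}$. For variance gamma noise this balance gives too large an answer, and (1.3) reflects the use of many thresholds in succession.

The formulation belongs to robust statistics in the sense of Huber [5]. The closest work that we know is by Chao and Dobriban [4], where every point of an i.i.d. sample may be moved slightly. Condition (1.2) instead constrains all partial sums of the displacements. Lower bounds that hide a change of volatility in the jumps were given by Jacod and Reiß [6] and Liu [10]. We know of no earlier determination of the minimax rate for the drift under (1.2).

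Section 2 states the two bounds and gives examples. Section 3 concerns limit laws and adaptation to $\eta$. The main proofs are in Section 4; they use no result of [13].

## 2 Main results

### 2.1 Notation and assumptions

- Throughout, $Q$ has characteristic exponent $iu^\top\gamma+\int(e^{iu^\top z}-1-iu^\top z\mathbf 1_{\{|z|\le1\}})\nu(dz)$, with $\nu(\mathbb R^d)=\infty$.
- $\|Y\|_*=\sup_{t\le1}|Y_t|$, and $Y_I$ is the increment of a process $Y$ over an interval $I$.
- $\mathcal N(\eta)$ is the class of all noises $Q^\epsilon=Q+D$, on any stochastic basis, such that $Q$ is an $(\mathcal F_t)$-Lévy process with the above law and $D$ is adapted and càdlàg, with $D_0=0$ and $\|D\|_*\le\eta$.
- Limits are taken as $\epsilon\to0$, with $\eta=\eta(\epsilon)\to0$ and $n=n(\epsilon)$.
- The symbols $\lesssim$, $\asymp$, $O_P$ and $o_P$ refer to small $\epsilon$. In Theorem 2 and its proof they are uniform over $\theta_0\in\Theta$ and $\mathcal N(\eta)$.
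- $X^0$ solves (1.1) with $\epsilon=0$, and $\bar X_t=X_{\lfloor nt\rfloor/n}$.

The conditions on the drift are close to those of [11, 13].

**A1** $|b(x,\theta)-b(y,\theta)|\lesssim|x-y|$, uniformly in $\theta\in\Theta$.

**A2** $b$ is of class $C^2$ on a neighbourhood of $\mathbb R^d\times\Theta$.

**A3** For all $\theta\ne\theta_0$ in $\Theta$, $b(X^0_t,\theta)\neq b(X^0_t,\theta_0)$ for some $t\in[0,1]$.

**A4** For all $\theta_0\in\Theta$, the matrix $\int_0^1(\nabla_\theta b^\top\nabla_\theta b)(X^0_t,\theta_0)\,dt$ is positive definite.

The next condition is used only for lower bounds.

**U** There are a nonincreasing $f:(0,1)\to[0,\infty)$, a nonempty open cone $\Gamma\subset\mathbb R^d$ and $C<\infty$ such that
$$f(|z|)\mathbf 1_\Gamma(z)\,dz\le\nu(dz)\le Cf(|z|)\,dz\quad\text{on }\{0<|z|<1\}.$$

### 2.2 The lower bound

**Theorem 1.** *Suppose A1, A2 and U, and let $\theta_0\in\Theta_0$. There is $C_1\ge1$ such that, for $0<c<1/(2C_1)$,*
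$$\liminf_{\epsilon\to0}\ \inf_{\bar\theta}\ \sup_{|\theta-\theta_0|\le\epsilon\rho}\ \sup_{\mathcal N(\eta)}\ \mathbb P_\theta\big(|\bar\theta-\theta|\ge c\,\epsilon\rho\big)\ \ge\ \frac12-C_1c .$$
*The infimum is over all measurable functions of $(X_t)_{t\in[0,1]}$. The bound remains true if $D$ is required to have finite variation, so that $Q^\epsilon$ is a semimartingale.*

### 2.3 Threshold-type estimators attaining the bound

Let $K(y)=1\wedge(2-|y|)_+$ and $\psi(y)=\int_0^yK(u)\,du$. Thus $K$ is a continuous filter and $\psi$ is a Huber-type score. These functions, and products and quotients of vectors, act coordinatewise.

Put $J=\lfloor\frac14\log_2m\rfloor$ and $\gamma(a)=\gamma-\int_{a<|z|\le1}z\,\nu(dz)$. For $0\le j\le J$, define
$$a_j=2^{-j}\eta\sqrt m,\qquad t_j=\frac1n\Big\lfloor\frac n{4h(a_j)}\Big\rfloor,\qquad c_j=t_j\gamma(a_j),$$
$$p_j=\mathbb E K\Big(\frac{Q_{t_j}-c_j}{a_j}\Big),\qquad q_j=\mathbb E\psi\Big(\frac{Q_{t_j}-c_j}{a_j}\Big).$$
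For an interval $I$ with endpoints on the sampling grid, the residual
$$Z_I(\theta)=\epsilon^{-1}\Big(X_I-\int_Ib(\bar X_u,\theta)\,du\Big)$$
can be computed from the data.

*A fixed threshold.* Let $I_l=(lt_0,(l+1)t_0]$ and $\Phi(y)=\sum_{i=1}^d\int_0^{y_i}(\psi(u)-q_{0,i})\,du$. Set
$$\check\theta\in\arg\min_{\theta\in\Theta}\sum_{0\le l<\lfloor1/t_0\rfloor}\Phi\Big(\frac{Z_{I_l}(\theta)-c_0}{a_0}\Big).$$
Fix a maximal $r_*$-separated subset of $\Theta$, where $r_*=\epsilon\rho m^{1/10}$, and let $\tilde\theta$ be its point nearest to $\check\theta$. This rounding is Le Cam's discretization device; see [15, Section 5.7].

*Shrinking thresholds.* Put $\Delta=t_1+\dots+t_J$ and $s_l=l\Delta$. Cut the block $(s_l,s_{l+1}]$ into consecutive, possibly empty, intervals $I_{l,1},\dots,I_{l,J}$ of lengths $t_1,\dots,t_J$. With $Y_j=(Z_{I_{l,j}}(\theta)-c_j)/a_j$, define
$$w_0=1,\qquad w_j=w_{j-1}\frac{K(Y_j)}{p_j},\qquad T_l(\theta)=\sum_{j=1}^Jw_{j-1}\frac{a_j}{p_j}\big(\psi(Y_j)-q_j\big).$$
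A block is thus followed until the filter rejects an increment, and the surviving blocks receive inverse probability weights. Finally, set
$$\hat\theta\in\arg\min_{\theta\in\Theta}\sum_{0\le l<\lfloor1/\Delta\rfloor}\big|b(X_{s_l},\tilde\theta)+\epsilon\Delta^{-1}T_l(\tilde\theta)-b(X_{s_l},\theta)\big|^2 .$$

**Theorem 2.** *Suppose A1–A4 and*
$$n\epsilon\rho\ge1,\qquad n\eta\ge\log^2(1/\eta).\tag{2.1}$$
*Then, uniformly over $\theta_0\in\Theta$ and $\mathcal N(\eta)$,*
$$\check\theta-\theta_0=O_P\big(\epsilon\eta\,h(a_0)\big),\qquad \hat\theta-\theta_0=O_P(\epsilon\rho).$$

Hence $\epsilon\rho$ is the minimax rate under A1–A4, U and (2.1). Lemma 1 below shows that the bound for $\check\theta$ is within a factor $\log m$ of this rate.

### 2.4 Examples and remarks

#### 2.4.1 Stable-like noise

Suppose that $h(a)\asymp a^{-\alpha}$ as $a\to0$, with $0<\alpha<2$. This and U hold for scalar stable and tempered stable processes of any skewness, and for isotropic stable processes. Equation (1.3) gives $m(\eta\sqrt m)^\alpha\asymp1$, so
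$$\rho(\eta)\asymp\eta^{\beta},\qquad\beta=\frac{2-\alpha}{2+\alpha}.\tag{2.2}$$
Here $h(a_0)\asymp m$, and $\check\theta$ is already rate-optimal. For $\alpha=3/2$, the index simulated in [13], the possible gain over $\epsilon$ is only $\eta^{1/7}$.

#### 2.4.2 Gamma and variance gamma noise

These scalar processes satisfy U and $h(a)\asymp\log(1/a)$. Lemma 1 gives first $m\log m\lesssim\log(1/\eta)$, hence $h(a_0)\asymp h(\eta)$, and then $m\log m\asymp\log(1/\eta)$. Therefore
$$\rho(\eta)\asymp\eta\,\frac{\log(1/\eta)}{\log\log(1/\eta)} .$$

#### 2.4.3 Unbounded perturbations

The conclusions of Theorem 2 hold along any family of adapted càdlàg perturbations with $D_0=0$ and $\mathbb P(\|D\|_*>\eta)\to0$. Indeed, $D$ agrees with its projection on the ball of radius $\eta$ with probability tending to one. This covers an independent fractional term $r_\epsilon B^H$, as in [13], when $r_\epsilon=o(\eta)$.

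#### 2.4.4 The threshold least squares estimator

The estimator of [13] can be inconsistent over $\mathcal N(\eta)$. Take $d=p=1$, $b(x,\theta)=\theta x$, $x=1$, $\Theta=[-1,1]$ and $\theta_0=0$. Let the jumps of $Q$ be bounded by $1/2$. Let $D$ interpolate linearly the values $0,\eta,0,\eta,\dots$ on the sampling grid, and suppose that $n\epsilon^2\eta^2\to1$.

The threshold $\delta_{n,\epsilon}=\epsilon$ satisfies the conditions of [13, Theorem 1] and, with probability tending to one, discards no increment. Write $\Delta_kX=X_{k/n}-X_{(k-1)/n}$. Since $\|X-1\|_*\to0$ and $\sum_k(\Delta_kQ)^2=O_P(1)$, the estimator equals, with probability tending to one,
$$\frac{X_1^2-1-\sum_k(\Delta_kX)^2}{2n^{-1}\sum_kX_{(k-1)/n}^2}\ \xrightarrow{\ \mathbb P\ }\ -\frac12 .$$
So that theorem, as stated in the arXiv version, needs a further condition on $Q^\epsilon-Q$. Theorem 2 does apply to this example.

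### 2.5 On the condition for $Q$

Condition U allows one-sided jumps. It excludes independent coordinates when $d\ge2$, and we claim no lower bound in that case. Some regularity of $\nu$ is necessary for Theorem 1.

**Proposition 1.** *Let $d=p=1$, $b(x,\theta)=\theta$, $\gamma=0$ and $\nu=\sum_{j\ge0}2^{j\alpha}(\delta_{2^{-j}}+\delta_{-2^{-j}})$, where $0<\alpha<2$. Then $h(a)\asymp a^{-\alpha}$, but continuous observation allows an error $O_P(\epsilon\eta^{1-\alpha/2})=o_P(\epsilon\rho)$, uniformly over $\mathcal N(\eta)$.*

*Proof.* The order of $h$ follows by summing geometric series. Choose $a=2^{-j}\in(8\eta,16\eta]$. At every time, the jumps of $X/\epsilon$ and $Q$ differ by less than $a/4$. Hence the jumps of $Q$ of modulus at least $a$ occur exactly when $X/\epsilon$ jumps by more than $3a/4$, and rounding to the nearest atom recovers them. Subtract $\epsilon$ times their sum from $X_1-x$. The result is $\theta_0+\epsilon(M+D_1)$, where $M$ is centred with variance of order $\eta^{2-\alpha}$. ∎

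## 3 Can a rate-optimal estimator be asymptotically normal?

For stable-like noise, there is no limit law at rate $\epsilon\rho$, normal or otherwise, that is common to all perturbations. Moreover, an estimator that is more accurate for exact Lévy noise must lose the rate $\epsilon\rho$ over $\mathcal N(\eta)$.

**Theorem 3.** *Suppose A1, A2, U and $h(a)\asymp a^{-\alpha}$ as $a\to0$, with $0<\alpha<2$. Let $\theta_0\in\Theta_0$, and let $\bar\theta_\epsilon$ be estimators based on $(X_t)_{t\in[0,1]}$.*

*(a) Let $\sigma=\sigma(\epsilon)>0$ be bounded, and let $G$ be a probability law on $\mathbb R^p$. Suppose that, for every $y\in\mathbb R^p$ and every choice of noises in $\mathcal N(\eta)$, the variable $(\bar\theta_\epsilon-\theta_\epsilon)/(\epsilon\sigma)$ converges in law to $G$ under $\theta_\epsilon=\theta_0+\epsilon\sigma y$. Then $\sigma/\rho\to\infty$.*

*(b) Suppose that, for every $y\in\mathbb R^p$, we have $\bar\theta_\epsilon-\theta_\epsilon=o_P(\epsilon\rho)$ under $\theta_\epsilon=\theta_0+\epsilon\rho y$ and $Q^\epsilon=Q$. Then, for every $B>0$,*
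$$\sup_{\mathcal N(\eta)}\mathbb P_{\theta_0}\big(|\bar\theta_\epsilon-\theta_0|>B\epsilon\rho\big)\to1 .$$

By (b) and (2.2), under these assumptions no estimator attains the rate of Theorem 2 for both $\eta$ and some $\eta'=o(\eta)$. The dependence of our tuning on $\eta$ is therefore unavoidable.

## 4 Proofs

### 4.1 Preliminary lemmas

Choose $R$ such that $\|X^0\|_*\le R-1$ for every parameter value. Gronwall's inequality gives
$$\|X-X^0\|_*\lesssim\epsilon\|Q^\epsilon\|_* .\tag{4.1}$$

**Lemma 1.** *We have $m\to\infty$, $\rho\to0$ and, for small $\eta$,*
$$m/6\le h(a_0)\le\tfrac12m\log m\le h(\eta).$$
*Every coordinate of $p_j$ is at least $3/4$. Under (2.1), we also have $n\ge m\log^2m$, $t_0\asymp1/h(a_0)$ and $\Delta\asymp1/m$.*

*Proof.* The function $h$ is continuous and nonincreasing, with $h(0+)=\infty$ and $h(a/2)\le4h(a)$. Also $a^2h(a)\to0$ as $a\to0$.

Monotonicity and (1.3) give the last two inequalities. If $m$ were bounded along a subsequence, then $a_0\to0$ with $h(a_0)$ bounded, which is impossible. Restricting the integral in (1.3) to $[a_0/2,a_0]$ now gives $m\log2\le4h(a_0)$. Hence $a_0\to0$, and $\rho^2=a_0^2m\le6a_0^2h(a_0)\to0$.

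Splitting the jumps at size $a_j$ and using Chebyshev's inequality, we get
$$\mathbb P(|Q_{t_j}-c_j|>a_j)\le t_jh(a_j)\le1/4,\tag{4.2}$$
which proves the claim on $p_j$.

Since $m\le1/\eta$ eventually, (2.1) gives $n\ge m\log^2m$, and the claim on $t_0$ follows. Next,
$$\sum_{j=1}^J\frac1{h(a_j)}\asymp\int_{a_J}^{a_0}\frac{da}{a\,h(a)}\asymp\frac1m .$$
The second relation holds because $1/h$ is nondecreasing and $[a_J,a_0]$ carries asymptotically half of the $da/a$ measure of $[\eta,a_0]$. Rounding the $t_j$ costs at most $J/n=o(1/m)$. ∎

For Lemmas 2–4 and Theorem 2, we multiply $b$ by a smooth, compactly supported function of $x$ that equals one on $\{|x|\le R\}$. By (4.1), this changes neither the process nor the estimators, outside an event of uniformly vanishing probability. We may thus assume there that $b$ and its derivatives of order at most two are bounded. These lemmas assume A1–A4 and (2.1).

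**Lemma 2.** *For a grid interval $I=(s,s+t]\subset[0,1]$,*
$$Z_I(\theta)=Q_I+D_I+e_I+\epsilon^{-1}\int_I\{b(\bar X_u,\theta_0)-b(\bar X_u,\theta)\}\,du,\qquad \mathbb E[|e_I|\mid\mathcal F_s]\lesssim\rho t .$$
*Moreover, $\omega_I=1\wedge\sup_{u\in I}|X_u-X_s|$ satisfies $\mathbb E[\omega_I\mid\mathcal F_s]\lesssim\sqrt t+\eta$.*

*Proof.* The identity holds with $e_I=\int_I\epsilon^{-1}\{b(X_u,\theta_0)-b(\bar X_u,\theta_0)\}\,du$. The integrand is bounded by a constant times
$$(n\epsilon)^{-1}+\eta+\big(\epsilon^{-1}\wedge|Q_u-Q_{\lfloor nu\rfloor/n}|\big).$$
The last term is independent of $\mathcal F_s$. Split its jumps at sizes $a_0$ and $1$. By the Cauchy–Schwarz inequality, $\int_{a_0<|z|\le1}|z|\,\nu(dz)\lesssim\sqrt{h(a_0)}$. The expectation of the term is therefore at most a constant times
$$a_0\sqrt{h(a_0)/n}+\sqrt{h(a_0)}/n+(n\epsilon)^{-1}.$$
This is $O(\rho)$, because $h(a_0)\le n\wedge m^2$, $a_0\le\rho$, $1/n\le\eta$ and $n\epsilon\rho\ge1$. The bound on $\omega_I$ follows from (1.1) and Doob's inequality, after splitting the jumps at size $1$. ∎

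**Lemma 3.** *Let $\tau\to0$ and $N=\lfloor1/\tau\rfloor$. For $0\le l<N$, put $g_l(\theta)=b(X_{l\tau},\theta)-b(X_{l\tau},\theta_0)$.*

*(i) If $\xi_l$ is $\mathcal F_{(l+1)\tau}$-measurable, $\mathbb E[\xi_l\mid\mathcal F_{l\tau}]=0$ and $|\xi_l|\lesssim1$, then*
$$\sup_{\theta\ne\theta_0}\frac{|\sum_l\xi_l^\top g_l(\theta)|}{|\theta-\theta_0|}=O_P(\sqrt N).$$

*(ii) Let $\chi_l$ be i.i.d. $\{0,1\}$-valued variables with mean at least $3/4$. There is $c>0$ such that, with probability tending to one, $\sum_l\chi_l|g_l(\theta)|^2\ge cN|\theta-\theta_0|^2$ for all $\theta\in\Theta$.*

*Proof.* (i) The supremum is at most $\sup_\theta|M(\theta)|$, where $M(\theta)=\sum_l\xi_l^\top\nabla_\theta b(X_{l\tau},\theta)$. For $k>p\vee2$, the inequalities of Sobolev and Burkholder give
$$\mathbb E\sup_\theta|M|^k\lesssim\int_\Theta\mathbb E\big(|M|^k+|\nabla_\theta M|^k\big)\,d\theta\lesssim N^{k/2}.$$

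(ii) The functions
$$F(t)=\frac{|b(X^0_t,\theta)-b(X^0_t,\theta_0)|^2}{|\theta-\theta_0|^2}$$
are bounded and Lipschitz in $t$, uniformly in $\theta\ne\theta_0$. Their integrals are bounded away from zero by compactness, using A3 away from the diagonal $\theta=\theta_0$ and A4 near it.

By (4.1), replacing $|g_l(\theta)|^2/|\theta-\theta_0|^2$ with $F(l\tau)$ costs $o_P(1)$, uniformly in $l$ and $\theta$. Summation by parts and Kolmogorov's inequality give
$$\sup_\theta\Big|\sum_l(\chi_l-\mathbb E\chi_l)F(l\tau)\Big|\lesssim\max_{i<N}\Big|\sum_{l\le i}(\chi_l-\mathbb E\chi_l)\Big|=O_P(\sqrt N).$$
The Riemann sums of $F$ converge uniformly, and the claim follows. ∎

The next lemma is the reason for the weights $w_j$. They make the effects of $D$ telescope, so that a block has bias $O(\eta)$ although it contains $J$ increments.

**Lemma 4.** *Let $\theta\in\Theta$ be deterministic with $|\theta-\theta_0|\le2r_*$, and put $u=\epsilon^{-1}\{b(X_{s_l},\theta_0)-b(X_{s_l},\theta)\}$. Then, almost surely,*
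$$|T_l(\theta)|\lesssim a_0,\qquad\big|\mathbb E[T_l(\theta)\mid\mathcal F_{s_l}]-u\Delta\big|\lesssim\eta .$$

*Proof.* We treat one coordinate, and write $\mathbb E'$ for expectation given $\mathcal F_{s_l}$. We have $0\le w_j\le(4/3)^j\le m^{1/8}$ and $|\psi|\le3/2$. Hence $|T_l|\le3a_0\sum_{j\ge1}(2/3)^j$.

Let $D_{(j)}$ be the value of $D$ at the right end of $I_{l,j}$, with $D_{(0)}=D_{s_l}$. By Lemma 2,
$$a_jY_j=L_j+\delta_j+e_j,\qquad L_j=Q_{I_{l,j}}-c_j,\qquad\delta_j=D_{(j)}-D_{(j-1)}+ut_j,$$
where
$$|u|\lesssim\rho m^{1/10},\qquad|\delta_j|\lesssim\eta m^{1/10},\qquad|e_j|\lesssim|e_{I_{l,j}}|+\rho m^{1/10}t_j\,\omega_{(s_l,s_{l+1}]}.$$
Put $\bar w=\max_{0\le j\le J}\mathbb E'w_j\in[1,m^{1/8}]$. Since $\mathbb E'\omega_{(s_l,s_{l+1}]}\lesssim m^{-1/2}$, Lemma 2 yields
$$\sum_j\mathbb E'[w_{j-1}|e_j|]\lesssim\big(\bar w+m^{1/8+1/10-1/2}\big)\rho\Delta\lesssim\bar w\eta .\tag{4.3}$$

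Let $\tilde w_j=w_{j-1}K(L_j/a_j)/p_j$. The function $K$ is Lipschitz, and $\sum_j1/a_j\le2/(\eta m^{1/4})$. Therefore
$$\sum_j\mathbb E'|w_j-\tilde w_j|\lesssim\bar w\,m^{-3/20}.\tag{4.4}$$
The variable $L_j$ is independent of the past at the left end of $I_{l,j}$, so $\mathbb E'\tilde w_j=\mathbb E'w_{j-1}$. Thus (4.4) gives $|\mathbb E'w_j-1|\lesssim\bar wm^{-3/20}$. For large $m$ it follows that
$$\bar w\le2,\qquad\max_j|\mathbb E'w_j-1|\lesssim m^{-3/20}.\tag{4.5}$$

Since $\psi'=K$, Taylor's formula gives
$$\big|a_j\psi(Y_j)-a_j\psi(L_j/a_j)-K(L_j/a_j)\delta_j\big|\le|e_j|+\delta_j^2/a_j .$$
By (4.3) and (4.5), these remainders contribute $O(\eta+\eta m^{1/5-1/4})=O(\eta)$ to $\mathbb E'T_l$. The terms $\psi(L_j/a_j)-q_j$ contribute zero. Using independence once more, we obtain
$$\mathbb E'T_l=\sum_j\mathbb E'[\tilde w_j\delta_j]+O(\eta)=\sum_j\mathbb E'\big[\tilde w_jD_{(j)}-w_{j-1}D_{(j-1)}\big]+u\sum_jt_j\,\mathbb E'w_{j-1}+O(\eta).$$
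By (4.4), replacing $\tilde w_j$ with $w_j$ on the right costs $O(\eta)$. The first sum then telescopes to $\mathbb E'[w_JD_{(J)}]-D_{(0)}=O(\eta)$. By (4.5), the second term is $u\Delta+O(\eta m^{1/10-3/20})$. ∎

### 4.2 Proof of Theorem 1

Theorems 1 and 3 both follow from the next construction. Here $\|\cdot\|_{TV}$ denotes the supremum over events.

**Proposition 2.** *Suppose A1, A2 and U. There is $C_1\ge1$, depending only on $b,x,\Theta$ and $\nu$, with the following property. Fix $c>0$, and let $\theta_0,\theta_1\in\Theta$, where $\theta_1$ may depend on $\epsilon$, satisfy $|\theta_1-\theta_0|\le c\,\epsilon\rho(\eta)$. Let $P_1$ be the law of $X$ under $\theta_1$ and $Q^\epsilon=Q$. Then there are noises in $\mathcal N(C_1c\eta)$, with $D$ of finite variation, for which the law $P_0$ of $X$ under $\theta_0$ satisfies*
$$\limsup\|P_0-P_1\|_{TV}\le C_1c .$$
*Moreover, for events $A_\epsilon$, $P_1(A_\epsilon)\to0$ implies $P_0(A_\epsilon)\to0$.*

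*Proof.* The drift discrepancy accumulated in one block will be cancelled by slightly changing the jumps in the next block. Shifting jump sizes is a classical device; see Bismut [2]. Here the shifts must be chosen without seeing future jumps.

*Step 1: a smooth component of the noise.* We use a variant of Khinchin's mixture representation of monotone densities. Take $f$ right-continuous and zero on $[1,\infty)$, and write $f(s)=\lambda((s,1])$ for a measure $\lambda$ on $(0,1]$. Choose a probability density $\varphi$ whose square root is smooth and compactly supported in $\Gamma\cap\{|z|<1\}$. Put $\mu(dr)=r^d\lambda(dr)/\sup\varphi$. Then
$$\int r^{-d}\varphi(z/r)\,\mu(dr)\le f(|z|)\mathbf 1_\Gamma(z),\qquad\int\Big(1\wedge\frac{|z|^2}{a^2}\Big)f(|z|)\,dz\lesssim\int\Big(1\wedge\frac{r^2}{a^2}\Big)\mu(dr).\tag{4.6}$$
By U and $h(0+)=\infty$, there is $\kappa>0$ such that $\int(1-e^{-r^2/a^2})\mu(dr)\ge5\kappa h(a)$ for all small $a$.

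The first inequality in (4.6) gives $\int r^2\mu(dr)<\infty$. We can therefore restrict $\mu$ to an interval $[r_{\min}(\eta),1]$ and obtain a finite measure $\mu_\eta$ with
$$\int(1-e^{-r^2/a^2})\,\mu_\eta(dr)\ge4\kappa h(a),\qquad\eta\le a\le a_0 .\tag{4.7}$$
By (4.6) and U, we may realize $Q$ as
$$Q_t=Q^\circ_t+\sum_{\tau_i\le t}r_iU_i .$$
Here $Q^\circ$ is a Lévy process, $(\tau_i,r_i)$ is a Poisson process of intensity $dt\,\mu_\eta(dr)$ ordered in time, and the $U_i$ are i.i.d. with density $\varphi$. These three objects are independent. We use the augmented natural filtration of $Q^\circ$ and the marked point process $(\tau_i,r_i,U_i)$.

*Step 2: sharing a displacement among the jumps.* Put $\ell=1/(\kappa m)$, and define $a(t)$ on $[0,\ell]$ by
$$\int_{a(t)}^{a_0}\frac{da}{a\,h(a)}=\kappa t .$$
By (1.3), $a(t)$ decreases from $a_0$ to $\eta$. Also $\kappa\int_0^th(a(s))\,ds=\log(a_0/a(t))$. On the block $(0,\ell]$ set
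$$\Lambda_t=\sum_{\tau_i\le t}\frac{r_i^2}{a(\tau_i)^2},\qquad\pi_i=(\Lambda_{\tau_i}\wedge1)-(\Lambda_{\tau_i-}\wedge1),\qquad y_i=\frac{\eta\pi_i}{r_i}.$$
The exponential formula for Poisson processes and (4.7) give
$$\mathbb P(\Lambda_t<1)\le e\,\mathbb Ee^{-\Lambda_t}\le e\,(a(t)/a_0)^4 .\tag{4.8}$$
In particular, the $\pi_i$ sum to one except with probability at most $e/m^2$.

Let $\zeta=\ell\wedge\inf\{t:\Lambda_t\ge1\}$. We have $\pi_i\le r_i^2/a(\tau_i)^2$, and $\pi_i=0$ for $\tau_i>\zeta$. Hence
$$S:=\sum_{\tau_i\le\ell}y_i^2\le\eta^2\sum_{\tau_i\le\ell}\frac{\pi_i}{a(\tau_i)^2}\le\frac1m\,\frac{a_0^2}{a(\zeta)^2}.$$
By (4.8), $\mathbb P(mS>y)\le e/y^2$ for $y\ge1$.

Repeat this construction on the blocks $(l\ell,(l+1)\ell]$, $0\le l\le\lfloor1/\ell\rfloor$. There are $O(m)$ blocks. So, with probability tending to one, the $\pi_i$ sum to one in every block. With $i$ running over all blocks, we also have
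$$\mathbb E\sum_iy_i^2\lesssim1,\qquad\max_iy_i\xrightarrow{\ \mathbb P\ }0 .\tag{4.9}$$

*Step 3: the perturbation.* Let $u(x)=\epsilon^{-1}\{b(x,\theta_1)-b(x,\theta_0)\}$, and let $l(i)$ be the index of the block containing $\tau_i$. Define, block by block,
$$X'_t=x+\int_0^tb(X'_s,\theta_1)\,ds+\epsilon(Q_t-V_t),\qquad V_t=\sum_{\tau_i\le t}\pi_iv_{l(i)},$$
$$v_0=0,\qquad v_l=\int_{(l-1)\ell}^{l\ell}u(X'_s)\mathbf 1_{\{|X'_s|\le R\}}\,ds .$$
Since $\rho\ell=\eta/\kappa$, there is $C_2$ such that $\ell\sup_{|x|\le R}|u(x)|\le C_2c\eta$. Thus $|v_l|\le C_2c\eta$ and $\|V\|_*=O(\rho)$. By (4.1) applied at $\theta_1$, we get $\mathbb P(\|X'\|_*\le R)\to1$.

The process $X'$ also solves (1.1) with parameter $\theta_0$ and noise $Q+D'$, where
$$D'_t=\int_0^tu(X'_s)\,ds-V_t .$$
This process is adapted and of finite variation. Suppose that $\|X'\|_*\le R$ and that the $\pi_i$ sum to one in every block. Then only the current and previous blocks contribute to $D'_t$, so $\|D'\|_*\le2C_2c\eta$.

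Let $D_t$ be the projection of $D'_t$ on the ball of radius $2C_2c\eta$. Then $D$ is adapted and of finite variation. The solution $X$ under $\theta_0$ and $Q+D$ equals $X'$ with probability tending to one.

*Step 4: comparison of the laws.* The process $Q-V$ is obtained from $Q$ by replacing $U_i$ with $U_i'=U_i-z_i$, where
$$z_i=\pi_iv_{l(i)}/r_i,\qquad|z_i|\le C_2c\,y_i .$$
Let $P$ and $P'$ be the joint laws of $Q^\circ$ and the marked points in our blocks, with marks $U_i$ and $U_i'$ respectively. Then $P_1$ and the law of $X'$ are the images of $P$ and $P'$ under the same map. It suffices to compare $P$ and $P'$.

For $s\in(0,1)$, put
$$H_s=\int(dP)^s(dP')^{1-s},\qquad k_s(z)=1-\int\varphi(v)^s\varphi(v+z)^{1-s}\,dv .$$
We have $k_s(z)=\int F_s\big(\sqrt{\varphi(v)},\sqrt{\varphi(v+z)}\big)\,dv$, where
$$F_s(A,B)=sA^2+(1-s)B^2-A^{2s}B^{2-2s}.$$
Taylor's formula gives $F_s(A,B)\sim2s(1-s)(A-B)^2$ as $B\to A>0$. By homogeneity, $0\le F_s(A,B)\le C_s(A-B)^2$ for all $A,B\ge0$. The gradient of $\sqrt\varphi$ vanishes where $\varphi=0$. The reverse Fatou lemma therefore gives
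$$\limsup_{z\to0}\frac{k_s(z)}{|z|^2}\le2s\int|\nabla\sqrt\varphi|^2 .\tag{4.10}$$

The variables $Q^\circ$ and $(\tau_i,r_i)_i$ have the same law under $P$ and $P'$, and they determine the $y_i$. Given these variables and the earlier modified marks, $z_i$ is determined and $U_i'$ has density $\varphi(\cdot+z_i)$. Integrating out the finitely many marks in reverse order gives
$$H_s\ge\mathbb E\prod_i\Big(1-\sup_{|z|\le C_2cy_i}k_s(z)\Big).$$
By (4.9) and (4.10),
$$\limsup(1-H_s)\le C_3sc^2,$$
where $C_3$ does not depend on $s$ or $c$. The first claim follows from $\|P-P'\|_{TV}\le\sqrt{2(1-H_{1/2})}$, with $C_1=\max(1,2C_2,\sqrt{C_3})$.

For the second claim we use the Hellinger integral criterion for contiguity [7, Chapter V]. Hölder's inequality gives $H_s\le P(A)^s+P'(A^c)^{1-s}$ for every event $A$. If $P(A_\epsilon)\to0$, then $\liminf P'(A_\epsilon^c)^{1-s}\ge1-C_3sc^2$. Letting $s\to0$ gives $P'(A_\epsilon)\to0$. ∎

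To prove Theorem 1, choose $\theta_1$ with $|\theta_1-\theta_0|=2c\epsilon\rho$, and apply Proposition 2 with $2c$ in place of $c$. Both noises belong to $\mathcal N(\eta)$. The events $\{|\bar\theta-\theta_i|<c\epsilon\rho\}$, $i=0,1$, are disjoint. Hence, for every estimator,
$$P_0(|\bar\theta-\theta_0|\ge c\epsilon\rho)+P_1(|\bar\theta-\theta_1|\ge c\epsilon\rho)\ge1-\|P_0-P_1\|_{TV}\ge1-2C_1c-o(1).\qquad∎$$

### 4.3 Proof of Theorem 2

*The estimator $\check\theta$.* We use Lemma 3 with $\tau=t_0$. By Lemma 1, $N\asymp h(a_0)$ and $m\lesssim N\lesssim m\log m$. Put
$$L_l=\frac{Q_{I_l}-c_0}{a_0},\qquad Y_l=\frac{Z_{I_l}(\theta_0)-c_0}{a_0},\qquad v_l=\frac{Z_{I_l}(\theta_0)-Z_{I_l}(\theta)}{a_0},\qquad z=\frac{t_0|\theta-\theta_0|}{\epsilon a_0}.$$
The bounds on the derivatives of $b$ give
$$|v_l|\lesssim z,\qquad\Big|v_l-\frac{t_0}{\epsilon a_0}g_l(\theta)\Big|\lesssim z\,\omega_{I_l}.\tag{4.11}$$
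Since $\eta\sqrt N\lesssim\rho\lesssim N\eta$ and $\rho\to0$, Lemma 2 gives
$$\sum_l\omega_{I_l}=O_P(\sqrt N),\qquad\sum_l|Y_l-L_l|=O_P\Big(\frac{N\eta+\rho}{a_0}\Big)=O_P\Big(\frac N{\sqrt m}\Big).\tag{4.12}$$

The function $\Phi$ is convex, and $K\ge1/4$ on $[-7/4,7/4]$. Hence, for some $c>0$,
$$\Phi(Y_l-v_l)-\Phi(Y_l)\ge-(\psi(Y_l)-q_0)^\top v_l+c\,\mathbf 1_{\{|Y_l|\le3/2\}}\frac{|v_l|^2}{1+z}.\tag{4.13}$$
In the linear term, replace $Y_l$ with $L_l$ and $v_l$ with $t_0g_l(\theta)/(\epsilon a_0)$. Then apply Lemma 3(i) with $\xi_l=\psi(L_l)-q_0$. By (4.11) and (4.12), the sum of the linear terms is at most $z\,O_P(N/\sqrt m)$ in modulus, uniformly in $\theta$.

For the other term, put $\chi_l=\mathbf 1_{\{|L_l|\le1\}}$ and note that $\mathbf 1_{\{|Y_l|\le3/2\}}\ge\chi_l-2|Y_l-L_l|$. By (4.2), (4.11), (4.12) and Lemma 3(ii), with probability tending to one,
$$\sum_l\mathbf 1_{\{|Y_l|\le3/2\}}|v_l|^2\gtrsim Nz^2\quad\text{for all }\theta .$$
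At $\theta=\check\theta$, the left sides of (4.13) have a nonpositive sum. Therefore $z/(1+z)=O_P(m^{-1/2})$, and so $z=O_P(m^{-1/2})$. This means that
$$|\check\theta-\theta_0|=O_P(\epsilon\eta/t_0)=O_P(\epsilon\eta\,h(a_0)).$$

*The estimator $\hat\theta$.* We have $\epsilon\eta h(a_0)\le\epsilon\rho\log m=o(r_*)$. With probability tending to one, $\tilde\theta$ is thus among the at most $5^p$ points of the separated set within distance $2r_*$ of $\theta_0$. By a union bound, it suffices to prove the claim with $\tilde\theta$ replaced by one such deterministic point $\theta_*$.

By Lemma 4 and $\Delta\asymp1/m$,
$$b(X_{s_l},\theta_*)+\epsilon\Delta^{-1}T_l(\theta_*)=b(X_{s_l},\theta_0)+\xi_l+\xi_l',$$
where $|\xi_l'|\lesssim\epsilon\rho$ and the $\xi_l$ are martingale differences with $|\xi_l|\lesssim\epsilon\rho\sqrt m$. We now use Lemma 3 with $\tau=\Delta$ and $\chi_l\equiv1$. Comparing the contrast at $\hat\theta$ and at $\theta_0$ gives, with probability tending to one,
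$$m|\hat\theta-\theta_0|^2\lesssim\sum_l|g_l(\hat\theta)|^2\le2\sum_l(\xi_l+\xi_l')^\top g_l(\hat\theta)\le|\hat\theta-\theta_0|\,O_P(m\epsilon\rho).\qquad∎$$

### 4.4 Proof of Theorem 3

By (2.2), there is $C_4$ such that, for each fixed $A>0$, we have $\rho(\eta)\le C_4A^{-\beta}\rho(A\eta)$ for all small $\eta$. Recall that $0<\beta<1$.

(a) Suppose that $\sigma\le B\rho$ along a subsequence. Fix $A>1$ and $y\ne0$. Apply Proposition 2 with $A\eta$ in place of $\eta$ and
$$\theta_1=\theta_0+\epsilon\sigma y,\qquad c=C_4BA^{-\beta}|y| .$$
If $|y|$ is so small that $C_1cA\le1$, the noise belongs to $\mathcal N(\eta)$. The variable $(\bar\theta_\epsilon-\theta_0)/(\epsilon\sigma)$ then has limit law $G$ under $P_0$ and $G*\delta_y$ under $P_1$. Total variation is lower semicontinuous for weak convergence, so
$$\|G-G*\delta_y\|_{TV}\le C_1C_4BA^{-\beta}|y| .$$
The triangle inequality extends this bound to every $y$. Letting $A\to\infty$ shows that $G$ is translation invariant, which is impossible for a probability law.

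(b) Choose $\theta_1=\theta_0+\epsilon\rho y$ with $|y|=B+1$. Apply Proposition 2 with $A\eta$ in place of $\eta$ and $c=C_4(B+1)A^{-\beta}$. Since $\beta<1$, we can take $A>0$ so small that $C_1cA\le1$. The noise then belongs to $\mathcal N(\eta)$.

By assumption, $P_1(|\bar\theta_\epsilon-\theta_1|\ge\epsilon\rho)\to0$. By Proposition 2 the same holds under $P_0$. Hence $P_0(|\bar\theta_\epsilon-\theta_0|>B\epsilon\rho)\to1$. ∎
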